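# Long-Run Minimax Optimality of Proportional Allocation in Nonprofit Operations with a Fixed Price and IFRA Demand

Claude

*Autonomous unpublished manuscript*

Keywords: **Capacity Allocation, Nonprofit, Proportional Policy, Stochastic Dominance.**

## Abstract

A nonprofit that funds its mission by selling a service must divide its assets in each period between mission spending and capacity for paying customers. Its stakeholders may disagree on how much the regularity of mission spending matters. We ask how well one policy can serve all concave social return functions at once, when the price $p>1$ is fixed and banking is unavailable. Suppose that demand has an increasing failure rate average (IFRA) and that the criterion is the long-run average return. We show that investing the fraction $1/\sqrt p$ of current assets is optimal for every concave return up to a factor $(1+\sqrt p)^2/(1+p)<2$ in mission spending. At every price, no policy attains a smaller factor for exponential demand. Up to null sets, no other deterministic stationary rule that is independent of the demand distribution attains the same factor. The guarantee also holds under discounting, for an explicit range of initial assets.

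## 1 Introduction

Nonprofits that subsidize their mission through a commercial activity face a choice between serving beneficiaries now and building revenue capacity. De Véricourt and Lobo (2005) formulate this choice as a stochastic dynamic program. With a fixed price, no banking and a linear social return, they show that the optimal policy invests everything up to a newsvendor threshold $a^*$ and spends only the excess on the mission.

They also point out a drawback. After a period of weak sales, this policy can suspend the mission altogether. Managers may therefore prefer a proportional policy, which always spends a fixed share of the assets. In their numerical study proportional policies perform poorly, so the choice appears as one between impact and organizational culture.

A concern for regular service can be expressed by a concave social return, an extension raised in their Section 5.2. However, a board, its donors and its volunteers need not share one concave function. This paper asks which policy comes closest to being optimal for all of them at once. We call a policy *$K$-universal* if, once its mission spending is multiplied by $K$, it is at least as good as every other policy under every increasing concave return. Equivalently, dividing the unit cost of mission service by $K$ would compensate every stakeholder for giving up his or her preferred policy.

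We work with a fixed price $p$ and no banking. For the long-run average criterion and the class of IFRA demand distributions, the answer is a proportional policy. Investing the fraction $1/\sqrt p$ is $K$-universal with

$$K=\frac{(1+\sqrt p)^2}{1+p}<2 .$$

This rule requires no demand forecast. Yet for exponential demand no policy achieves a smaller factor, even if it knows the distribution, randomizes and uses the whole history. Among deterministic stationary rules that do not depend on the distribution, it is the only one that achieves this factor, up to null sets. By contrast, the threshold policy at $a^*$ is not $K$-universal for any $K$ if demand can fall below $a^*/p$.

We prove these results for a sequence of increasingly concentrated demand classes, indexed by an integer $k\ge1$, where the sharp factor is less than $1+1/k$. Without a restriction on demand, no uniform factor exists. Under discounting, the guarantee holds for initial assets in an explicit interval ending at $pa^*$. For discounted problems with IFRA demand and vanishing initial assets, the best factor grows logarithmically, and proportional policies attain this order.

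To our knowledge, the only earlier evaluation of proportional policies in this model is the numerical one of de Véricourt and Lobo. Li, Shubik, and Sobel (2013) study related dividend and inventory decisions for a risk-neutral firm. In savings problems with linear technology, proportional rules are known to be optimal for an isoelastic utility (Phelps 1962; Levhari and Srinivasan 1969). Our fraction is the savings rate for the utility $-x^{-k}$ with a sure return $p$ and no discounting. Here, however, sales are capped by random demand and the utility is unknown.

The closest guarantees come from energy harvesting. Shaviv and Özgür (2016) show that spending a fixed fraction of a battery's charge earns half of the optimal throughput. Arafa, Baknina, and Ulukus (2017) extend this analysis to general concave utilities, and Garmaroudi et al. (2022) optimize the fraction. Yang and Chen (2020) find a maximin policy, in general nonlinear, for a given utility. In these models income is exogenous and the policy uses its mean. In ours, income depends on past investment, and a linear rule is exactly minimax among all policies.

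Optimizing all concave objectives simultaneously is an idea studied by Goel and Meyerson (2006) for static problems. Measuring welfare by a proportional change in consumption follows Lucas (1987). The level-by-level accounting in Section 2 is in the spirit of Muharremoglu and Tsitsiklis (2008). The Appendix uses two classical devices: comparison of an IFRA distribution with an exponential one (Barlow and Proschan 1975), and the single-crossing argument of Karlin and Novikoff (1963).

Section 2 solves the problem with a limited mission demand, which provides our benchmark. Section 3 proves the guarantee, its optimality and the uniqueness result. Section 4 gives numerical examples. Section 5 treats small endowments and lists open questions, and Section 6 concludes.

## 2 Resource Allocation with Limited Mission Demand

### 2.1 The Model

The organization starts with assets $a_1>0$. In period $t$ it invests $y_t\in[0,a_t]$ in capacity for revenue customers and spends $x_t=a_t-y_t$ on its mission. Demand $\Theta_t$ is then realized, and

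$$a_{t+1}=p\,(y_t\wedge\Theta_t),\qquad p>1 .$$

The demands are independent and identically distributed, with finite mean and continuous tail $G(\theta)=P(\Theta>\theta)$, where $G(0)=1$. A policy may randomize and may use all past information.

A *return function* is a continuous, nondecreasing, concave function $s$ on $[0,\infty)$ with $s(0)=0$. For a discount factor $\alpha\in(1/p,1]$, the social impact of a policy $\pi$ is

$$J^\pi(s)=\begin{cases}(1-\alpha)\sum_{t\ge1}\alpha^{t-1}E\,s(x_t),&\alpha<1,\\[4pt] \liminf_{T\to\infty}\frac1T\sum_{t=1}^T E\,s(x_t),&\alpha=1.\end{cases}$$

We say that $\pi$ is **$K$-universal** if $J^\pi(s(K\,\cdot))\ge J^{\pi'}(s)$ for every return function $s$ and every policy $\pi'$. For $K\ge1$ we have $s(Kx)\le Ks(x)$, so such a policy also earns at least $1/K$ of the optimal impact for every $s$. Our sharpness results concern $K$-universality, not this weaker ratio of impacts.

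Let $a^*$ be the smallest solution of $\alpha pG(a^*)=1$. **When $\alpha<1$, we assume throughout that $a_1\le pa^*$.** This is the largest asset level that the threshold policy at $a^*$ can generate.

It is convenient to summarize a policy by an *occupation law* of a pair $(a,y)$, with $x=a-y$. For $\alpha<1$ this is the mixture of the laws of $(a_t,y_t)$ with weights $(1-\alpha)\alpha^{t-1}$. For $\alpha=1$ it is any weak limit point of their Cesàro averages. The bound $a_{t+1}\le p\Theta_t$ gives tightness and uniform integrability. Hence $J^\pi(s)$ is the minimum of $E\,s(x)$ over the occupation laws of $\pi$.

Every occupation law satisfies

$$P(a>u)=(1-\alpha)\mathbf 1\{u<a_1\}+\alpha\,G(u/p)\,P(y>u/p).\tag{1}$$

For $\alpha<1$, this follows by summing over periods. For $\alpha=1$, a shift by one period does not affect Cesàro limits, so $a$ has the law of $p(y\wedge\Theta)$ with $\Theta$ independent of $y$.

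### 2.2 Optimal Thresholds

Suppose that at most $c$ mission customers can be served per period, so that $s(x)=x\wedge c$. Define

$$H_n(u)=\prod_{j=1}^nG(u/p^j),\qquad H_0=1 .$$

Consider the threshold policy $y_t=a_t\wedge h$, and let $c=(p-1)h$. For $u<ph$, we have $a_{t+1}>u$ exactly when $a_t>u/p$ and $\Theta_t>u/p$. Since $x_t=(a_t-h)^+$, it follows that

$$E(x_{n+1}\wedge c)=V_n(h):=\int_h^{ph}\mathbf 1\{u<p^na_1\}H_n(u)\,du .$$

The impact of this policy is $V(h)=(1-\alpha)\sum_{n\ge0}\alpha^nV_n(h)$ if $\alpha<1$, and $V(h)=\int_h^{ph}H_\infty(u)\,du$ if $\alpha=1$.

The next result needs no condition on the shape of $G$. Its case $c=\infty$ corresponds to Corollary 2 of de Véricourt and Lobo (2005).

**Proposition 1** *Let $0<h\le a^*$. Every occupation law satisfies*

$$E\big(x\wedge(p-1)h\big)\le V(h)\qquad\text{and}\qquad Ex\le V(a^*).$$

*Hence, for every $c\in(0,\infty]$, the threshold policy at $\min\{a^*,c/(p-1)\}$ is optimal for $s(x)=x\wedge c$.*

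**Proof.** Write $Q(u)=P(a>u)$ and $D(u)=P(y\le u<a)$, so that $P(y>u)=Q(u)-D(u)$. Iterating (1) $N$ times and using $Q\le1$ gives

$$Q(u)+\sum_{n=1}^N\alpha^nH_n(u)D(u/p^n)\le(1-\alpha)\sum_{n=0}^{N-1}\alpha^n\mathbf 1\{u<p^na_1\}H_n(u)+\alpha^NH_N(u).$$

For $u\le pa^*$ we have $H_n(u)\ge G(a^*)^n=(\alpha p)^{-n}$. The integral over $[h,ph]$ of the $n$th term of the left-hand sum is therefore at least $\int_{h/p^n}^{h/p^{n-1}}D$. Integrating the inequality and letting $N\to\infty$, we obtain

$$\int_0^hD+\int_h^{ph}Q\le V(h).\tag{2}$$

Considering the cases $a\le ph$ and $a>ph$ separately shows that

$$x\wedge(p-1)h\le\int_0^h\mathbf 1\{y\le u<a\}\,du+\int_h^{ph}\mathbf 1\{u<a\}\,du .$$

Taking expectations and applying (2) proves the first bound.

For the second, the initial term of (1) vanishes when $u\ge pa^*$. Thus

$$\int_{pa^*}^\infty Q=\int_{a^*}^\infty\alpha pG(u)P(y>u)\,du\le\int_{a^*}^\infty(Q-D).$$

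This says that $\int_{a^*}^\infty D\le\int_{a^*}^{pa^*}Q$. Since $Ex=\int_0^\infty D$, the bound follows from (2). The threshold policies in the statement attain these bounds. ■

These thresholds are the only competitors that a universal policy has to match.

**Corollary 1** *A policy is $K$-universal if and only if each of its occupation laws satisfies*

$$E\big(Kx\wedge(p-1)h\big)\ge V(h)\qquad\text{for all }0<h\le a^*.\tag{3}$$

**Proof.** Necessity follows by comparison with the threshold policies. Conversely, let $x'$ be the mission spending under an occupation law of any other policy. By (3) and Proposition 1, $E(Kx\wedge c)\ge E(x'\wedge c)$ for $c\le(p-1)a^*$. For larger $c$, we have $E(Kx\wedge c)\ge V(a^*)\ge Ex'$. Every return function can be written as $s(x)=\int_{(0,\infty]}(x\wedge c)\,m(dc)$, where $m((x,\infty])$ is the right derivative of $s$ at $x$. Integrating over $c$ gives $E\,s(Kx)\ge E\,s(x')$. ■

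## 3 Resource Allocation with an Unknown Social Return

### 3.1 Proportional Allocation

Let $\Lambda=-\log G$. We say that demand is *$k$-IFRA* if $\Lambda(\theta)/\theta^k$ is nondecreasing, or equivalently if

$$G(r\theta)\ge G(\theta)^{r^k}\qquad\text{for }\theta>0,\ 0<r\le1.\tag{4}$$

The case $k=1$ is the usual IFRA class, which contains all distributions with an increasing failure rate. Equality holds in (4) for the Weibull tails $G(\theta)=e^{-\lambda\theta^k}$.

For IFRA demand, (4) gives $H_n(u)\ge G(u/p)^{p/(p-1)}$. So $V(h)/c\to1$ as $c=(p-1)h\to0$. Under the threshold policy at $a^*$, however, $x_{t+1}=0$ whenever $\Theta_t\le a^*/p$. If this event has positive probability, then $E(Kx\wedge c)/c\le P(x>0)<1$, and (3) fails for every $K$.

For $k>0$, define

$$q=p^{1/(k+1)},\qquad \phi=\frac qp=q^{-k},\qquad \kappa=\frac{1-\phi^{k+1}}{1-\phi},\qquad \nu=\frac{1-p^{-k-1}}{1-p^{-1}},$$

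and

$$C_k=\frac{1-p^{-1}}{1-\phi}\left(\frac\kappa\nu\right)^{1/k}.\tag{5}$$

Since $\phi>1/p$, convexity of $r^{k+1}$ gives $\kappa>\nu>1$. For $k=1$ we have $\phi=1/\sqrt p$ and $C_1=(1+\sqrt p)^2/(1+p)$. Lemma 4 in the Appendix shows that $C_k<1+1/k$. We will also use the identity

$$\frac1{(p-1)h}\int_h^{ph}u^k\,du=\frac{\nu\,(ph)^k}{k+1}.\tag{6}$$

We first bound the distribution of assets under a proportional policy.

**Lemma 1** *Let $k\ge1$ be an integer and let demand be $k$-IFRA. Under the policy $y_t=wa_t$ with $\phi\le w<1$,*

$$P(a_{n+1}>u)\ge H_n(u)^\kappa\qquad\text{for }0<u<(wp)^na_1 .$$

**Proof.** The dynamics are $a_{t+1}=wpa_t\wedge p\Theta_t$. For $u$ in the stated range,

$$P(a_{n+1}>u)=\prod_{i=0}^{n-1}G\left(\frac u{p(wp)^i}\right)\ge\prod_{i=0}^{(k+1)n-1}G\left(\frac u{pq^i}\right)=\prod_{j=1}^n\prod_{l=0}^kG\left(\frac u{p^jq^l}\right).$$

Here we used $wp\ge q$, $G\le1$ and $q^{k+1}=p$. By (4), each factor on the right is at least $G(u/p^j)^{\phi^l}$. The result follows from $\sum_{l=0}^k\phi^l=\kappa$. ■

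**Theorem 1** *Let $k\ge1$ be an integer and let demand be $k$-IFRA. Assume either that $\alpha=1$, or that $\alpha<1$ and $a^*/\phi\le a_1\le pa^*$. Then the proportional policy $y_t=\phi a_t$ is $C_k$-universal.*

**Proof.** Fix $0<h\le a^*$, and set

$$c=(p-1)h,\qquad b=\frac c{C_k(1-\phi)}=ph\left(\frac\nu\kappa\right)^{1/k}<pa^*.$$

Suppose that $q^na_1\ge pa^*$. Since $C_kx_{n+1}\wedge c=(c/b)(a_{n+1}\wedge b)$,

$$E(C_kx_{n+1}\wedge c)=\frac cb\int_0^bP(a_{n+1}>u)\,du\ \ge\ \frac cb\int_0^bH_n^\kappa\ \ge\ \int_h^{ph}H_n\ \ge\ V_n(h).\tag{7}$$

The first inequality is Lemma 1. The second is Lemma 3 of the Appendix, which applies because $-u^{-k}\log H_n(u)$ is a sum of nondecreasing functions.

If $\alpha=1$, then (7) holds for all large $n$, and (3) follows. If $\alpha<1$, then $qa_1\ge pa^*$, so (7) holds for every $n\ge1$. For $n=0$, we use $C_k(1-\phi)\ge1-1/p$ to get

$$V_0(h)=(a_1-h)^+\wedge c\le\big((1-1/p)a_1\big)\wedge c\le C_kx_1\wedge c .$$

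Summing over $n$ with the discount weights gives (3), and Corollary 1 completes the proof. ■

### 3.2 Optimality and Uniqueness

We now show that no policy improves on Theorem 1 in the long run. The argument examines how quickly the organization recovers from a low asset level. Spending little during a recovery deprives the mission, while spending much prolongs the recovery. The next lemma quantifies this conflict.

Let $k>0$ be real, $G(\theta)=e^{-\lambda\theta^k}$ and $\mu=\lambda p^{-k}/(k+1)$. For a law of $(a,y)$ with $0\le y\le a$, define the normalized shortfall

$$S(r)=\frac{E(r-a)^+}{\mu r^{k+1}} .$$

For $r>0$ and $0<w<1$, let

$$\Delta_{w,r}(a,y)=\big((1-w)r-x\big)^++(wr-y)^+-(r-a)^+ .$$

This function is bounded and continuous. It is nonnegative because $a=x+y$.

**Lemma 2** *Suppose that the law satisfies (1) and (3) with $\alpha=1$, and let $\rho=(K/C_k)^k$. For $0<r\le(p-1)a^*/K$ and $0<w<1$, we have $S(r)\le\rho(1-\phi)^{-k-1}$ and*

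$$S(r)+\frac{E\Delta_{w,r}}{\mu r^{k+1}}\le\rho\left(\frac{1-w}{1-\phi}\right)^{k+1}+\left(\frac w\phi\right)^{k+1}\left(\frac{S(pwr)}{G(wr)}-1\right).\tag{8}$$

**Proof.** Here $H_\infty(u)=\exp(-\lambda u^k/(p^k-1))$. Take $0<z\le(p-1)a^*/K$, and set $c=Kz$ and $h=c/(p-1)$. By (3), the inequality $1-e^{-v}\le v$, and (6),

$$E(z-x)^+\le\frac{c-V(h)}K\le\frac{\lambda\nu z\,(ph)^k}{(k+1)(p^k-1)} .$$

From (5) we have $\nu(ph)^k=\rho\kappa\,(z/(1-\phi))^k$. Also $\kappa=(1-p^{-k})/(1-\phi)$. Therefore

$$E(z-x)^+\le\rho\mu\left(\frac z{1-\phi}\right)^{k+1}.\tag{9}$$

Since $a\ge x$, this gives the bound on $S$.

Next, (1) and the inequality $1-e^{-v}\ge ve^{-v}$ show that, for every $z>0$,

$$E(z-a)^+=\int_0^z\big[1-G(u/p)+G(u/p)P(py\le u)\big]du\ \ge\ G(z/p)\big[\mu z^{k+1}+E(z-py)^+\big].$$

Taking $z=pwr$ and using $p^k=\phi^{-k-1}$, we obtain

$$E(wr-y)^+\le\mu r^{k+1}\left(\frac w\phi\right)^{k+1}\left(\frac{S(pwr)}{G(wr)}-1\right).$$

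Adding (9) with $z=(1-w)r$ proves (8). ■

**Theorem 2** *Let $\alpha=1$ and $G(\theta)=e^{-\lambda\theta^k}$, with real $k,\lambda>0$. If any policy is $K$-universal, then $K\ge C_k$.*

**Proof.** Apply Lemma 2 to an occupation law, with $w=\phi$. For all small $r$,

$$S(r)\le\rho-1+\frac{S(qr)}{G(\phi r)} .$$

The number $L=\limsup_{r\to0}S(r)$ is finite, and the inequality gives $L\le\rho-1+L$. Hence $\rho\ge1$. ■

For integer $k$, Theorems 1 and 2 identify $C_k$ as the exact long-run minimax factor of the $k$-IFRA class, at every price. Two further consequences are worth noting.

First, some restriction on demand is necessary. Indeed, $C_k\ge(1-1/p)/(1-\phi)$, which tends to infinity as $k\to0$.

Second, the constant in the discounted part of Theorem 1 cannot be lowered uniformly in $\alpha$. Fix a Weibull demand, and suppose that $K$-universal policies exist along a sequence $\alpha\uparrow1$, with initial assets as in Theorem 1. Their occupation laws are tight, and their benchmarks satisfy $V(h)\ge\alpha\int_h^{ph}H_\infty$. Any weak limit therefore satisfies (1) and (3) with $\alpha=1$. The proof of Theorem 2 uses nothing else, so $K\ge C_k$.

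We next show that the optimal factor forces proportional allocation when the scale of demand is unknown.

**Theorem 3** *Let $\alpha=1$ and $k>0$. Let $y(\cdot)$ be a Borel function with $0\le y(a)\le a$. Suppose that the policy $y_t=y(a_t)$ is $C_k$-universal for $G(\theta)=e^{-\lambda\theta^k}$, for every $\lambda>0$. Then $y(a)=\phi a$ for almost every $a>0$.*

**Proof.** For each $\lambda$, choose an occupation law, with expectation $E_\lambda$ and shortfall $S_\lambda$. As $\lambda\to0$ we have $a^*\to\infty$. By Lemma 2, the nondecreasing functions $r^{k+1}S_\lambda(r)$ are eventually uniformly bounded on each bounded interval. Helly's selection theorem gives a sequence $\lambda\to0$ along which $S_\lambda$ converges pointwise to a function $S$, with $0\le S\le(1-\phi)^{-k-1}$. All limits in $\lambda$ below are taken along this sequence. From (8) with $\rho=1$,

$$S(r)\le\left(\frac{1-w}{1-\phi}\right)^{k+1}+\left(\frac w\phi\right)^{k+1}\big(S(pwr)-1\big)\qquad\text{for }r>0,\ 0<w<1.\tag{10}$$

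We first show that $S$ is constant. Let $L$ be either $\sup_rS(r)$ or $\limsup_{r\to0}S(r)$. In both cases (10) implies

$$R(w):=\left(\frac{1-w}{1-\phi}\right)^{k+1}+\left(\frac w\phi\right)^{k+1}(L-1)-L\ \ge\ 0 .$$

Since $R(\phi)=0$, we must have $R'(\phi)=0$, which gives $L=1/(1-\phi)$. The two choices of $L$ thus coincide. Consequently $d=L-S$ is nonnegative, and $d(r_i)\to0$ for some sequence $r_i\to0$.

For small $\delta\ge0$, inequality (10) with $w=\phi e^\delta$ yields

$$d(qe^\delta r)\le e^{(k+1)\delta}d(qe^\delta r)\le d(r)+R(\phi e^\delta)=d(r)+O(\delta^2),$$

uniformly in $r$. Given $r>0$, write $r=r_i(qe^{\delta_i})^{n_i}$ with $n_i=\lfloor\log_q(r/r_i)\rfloor$. Then $n_i\to\infty$ and $0\le\delta_i\le(\log q)/n_i$. Applying the last inequality $n_i$ times gives $d(r)\le d(r_i)+O(1/n_i)\to0$. Hence $S$ is constant.

Returning to (8) with $w=\phi$, we conclude that

$$E_\lambda\Delta_{\phi,r}/\mu\to0\qquad\text{for every }r>0.\tag{11}$$

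We now translate (11) into a statement about $y(\cdot)$. Let $g_r(u)=\Delta_{\phi,r}(u,y(u))$ and fix $M>0$. When $py_t>M$ and $p\Theta_t\le M$, we have $a_{t+1}=p\Theta_t$. Since $\Theta_t$ is independent of $y_t$, and $a_{t+1}\le py_t$,

$$E\,g_r(a_{t+1})\ge P(a_{t+1}>M)\,E\big[g_r(p\Theta)\mathbf 1\{p\Theta\le M\}\big].$$

We may pass to the occupation law because $\Delta_{\phi,r}$ is bounded and continuous and $\{a>M\}$ is open. The density of $p\Theta$ is $\mu k(k+1)u^{k-1}G(u/p)$, so

$$\frac{E_\lambda\Delta_{\phi,r}}\mu\ge P_\lambda(a>M)\,k(k+1)\,G(M/p)\int_0^Mg_r(u)u^{k-1}du .$$

As $\lambda\to0$, we have $G(M/p)\to1$ and $P_\lambda(a\le M)\le E_\lambda(2M-a)^+/M\to0$. By (11) the integral vanishes. Thus, for almost every $u$, we have $g_r(u)=0$ for all rational $r>0$.

If $y(u)\ne\phi u$, some rational $r$ lies strictly between $y(u)/\phi$ and $(u-y(u))/(1-\phi)$. The numbers $\phi r-y(u)$ and $(1-\phi)r-(u-y(u))$ then have strictly opposite signs, so $g_r(u)>0$. Therefore $y(u)=\phi u$ almost everywhere. ■

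## 4 Numerical Examples

The table evaluates the investment fraction $\phi$ and the factor $C_k$.

| $p$ | $\phi$ ($k=1$) | $C_1$ | $\phi$ ($k=4$) | $C_4$ |
|---|---|---|---|---|
| 1.10 | 0.953 | 1.999 | 0.927 | 1.249 |
| 2.00 | 0.707 | 1.943 | 0.574 | 1.213 |
| 8.76 | 0.338 | 1.607 | 0.176 | 1.095 |

De Véricourt and Lobo (2005, Section 4.1) use $p=8.76$, $\alpha=0.85$ and demand uniform on $[1,2]$. This demand is 4-IFRA. Indeed, with $v=2-\theta\in(0,1)$,

$$\theta\Lambda'(\theta)-4\Lambda(\theta)=2/v-1+4\log v\ge3-4\log2>0 .$$

Here $a^*\approx1.866$. For $10.6\le a_1\le16.3$, Theorem 1 shows that investing the fraction $\phi\approx0.176$ is $1.095$-universal.

The threshold policy at $a^*$ has a larger factor. To see this, note that the threshold $h=1$ delivers at least $p-1$ in every period, so (3) requires $Kx\ge p-1$ almost surely. Under the threshold $a^*$, spending can be arbitrarily close to $p-a^*$. Hence $K\ge(p-1)/(p-a^*)>1.125$.

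The ranking of the two policies is thus reversed once all concave returns are considered. This does not contradict their experiment, which has a linear return, eight periods and different endowments.

## 5 Extensions and Future Research

### 5.1 Small Endowments

De Véricourt and Lobo observe that the relative loss of proportional policies becomes very large as the endowment approaches zero. When all concave returns must be served, every policy shares this defect. Proportional allocation remains optimal up to a constant that does not depend on the endowment.

**Proposition 2** *Let $\alpha<1$, let demand be IFRA, and let $a_1<a^*$. Set $n=\lceil\log_p(a^*/a_1)\rceil$.*

- *If $n/(n+1)\ge1/\sqrt p$, then investing the fraction $n/(n+1)$ is $K$-universal with $K=e(p-1)(n+1)$.*
- *Every $K$-universal policy satisfies*

$$K\ge\left(1-\frac1p\right)\left(1-\frac1{\alpha p}\right)\left(n-\frac{p^2\log(\alpha p)}{(p-1)^2(1-\alpha)}\right).$$

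**Proof.** For the first part, take $k=1$, $w=n/(n+1)$, $h\le a^*$ and $c=(p-1)h$. It suffices to show that $E(Kx_{m+1}\wedge c)\ge V_m(h)$ for every $m\ge0$. We may assume that $p^ma_1>h$, since otherwise $V_m(h)=0$.

Then $(wp)^ma_1\ge h/e$. For $m\le n$ this follows from $w^m\ge w^n\ge1/e$. For $m>n$ it follows from $wp>1$ and $(wp)^na_1\ge a^*/e$. Since $c/(K(1-w))=h/e$, Lemma 1 shows that $E(Kx_{m+1}\wedge c)/c$ is at least the average of $H_m^\kappa$ over $[0,h/e]$.

This function is nonincreasing, and $b=ph\nu/\kappa=h(p+1)/(1+\phi)\ge h/e$. Its average over $[0,h/e]$ is therefore at least its average over $[0,b]$. By Lemma 3, the latter is at least $V_m(h)/c$.

For the second part, let $h_j=p^ja_1<a^*$ and $c_j=(p-1)h_j$ for $0\le j<n$. Put $\varepsilon_j=\sum_{i\ge0}\Lambda(h_j/p^i)$. The IFRA property gives $\Lambda(\theta)\le(\theta/a^*)\log(\alpha p)$ for $\theta\le a^*$, so

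$$\sum_{j<n}\varepsilon_j\le\frac{p^2\log(\alpha p)}{(p-1)^2}.$$

For $m\ge j+1$ we have $V_m(h_j)\ge c_j(1-\varepsilon_j)$. In (3), bound $Kx_{m+1}\wedge c_j$ by $Kx_{m+1}$ when $m\le j+1$, and by $c_j$ otherwise. This yields

$$K\sum_{m=0}^{j+1}\alpha^mEx_{m+1}\ge\alpha^{j+1}c_j\left(1-\frac{\varepsilon_j}{1-\alpha}\right).$$

Let $\xi_m=Ex_{m+1}/(p^ma_1)$. Since $a_{t+1}\le p(a_t-x_t)$, we have $\sum_m\xi_m\le1$. Dividing the last inequality by $(\alpha p)^{j+1}a_1$ gives

$$K\sum_{m=0}^{j+1}(\alpha p)^{m-j-1}\xi_m\ge\left(1-\frac1p\right)\left(1-\frac{\varepsilon_j}{1-\alpha}\right).$$

The sum of the left-hand sides over $0\le j<n$ is at most $K/(1-1/(\alpha p))$, which proves the claim. ■

### 5.2 Other Decisions and Horizons

Our benchmark can neither bank assets nor change its price. Both options alter the recovery from low asset levels, on which Section 3.2 rests, and the minimax policy for those models remains to be found. We have also not determined the exact factor for a fixed $\alpha<1$, for a finite horizon, or for the $k$-IFRA class with non-integer $k$. In the last case Theorem 2 provides a lower bound, but Lemma 1 uses integrality.

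## 6 Conclusion

The threshold policy is the right choice for an organization that agrees on a linear social return. When its stakeholders agree only that the return is concave, proportional allocation has an optimality property of its own. With a fixed price, no banking and IFRA demand, investing the fraction $1/\sqrt p$ gives the best long-run guarantee that holds across all concave returns. It is also essentially the only deterministic stationary rule that does so without knowledge of the demand distribution.

## A Appendix

**Lemma 3** *Let $H:(0,\infty)\to[0,1]$ be such that $-u^{-k}\log H(u)$ is nondecreasing. For $h>0$, let $c=(p-1)h$ and $b=ph(\nu/\kappa)^{1/k}$. Then*

$$\frac1b\int_0^bH(u)^\kappa\,du\ge\frac1c\int_h^{ph}H(u)\,du .$$

**Proof.** We may assume that the right-hand side is positive. Choose $\ell\ge0$ so that $W(u)=e^{-\ell u^k}$ has the same integral as $H$ over $[h,ph]$.

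Let $u_0=\sup\{u\in(0,ph]:H(u)\ge W(u)\}$, with $\sup\emptyset=0$. By the monotonicity assumption, $H\ge W$ on $(0,u_0)$ and $H<W$ on $(u_0,ph]$. Equality of the integrals forces $u_0\ge h$. The function $I(r)=\int_0^r(H-W)$ is therefore nondecreasing up to $u_0$ and then nonincreasing, with $I(ph)=I(h)\ge0$. So $I\ge0$ on $[0,ph]$, an interval that contains $b$.

By convexity of $v\mapsto v^\kappa$ and integration by parts,

$$\int_0^b(H^\kappa-W^\kappa)\ge\kappa\int_0^bW^{\kappa-1}(H-W)=\kappa W(b)^{\kappa-1}I(b)-\kappa\int_0^bI\,(W^{\kappa-1})'\ge0 .$$

It remains to prove the lemma for $W$. For $v\in[0,1]$, set $Z_1(v)=\kappa(bv)^k$ and $Z_2(v)=(h+cv)^k$. By (6), these functions have the same integral. The difference $Z_2^{1/k}-Z_1^{1/k}$ is affine and positive at $0$. Hence $Z_2-Z_1$ changes sign exactly once, from positive to negative, at some point $v_0$. Convexity of the exponential and monotonicity of $Z_2$ give

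$$e^{-\ell Z_1}-e^{-\ell Z_2}\ge\ell e^{-\ell Z_2}(Z_2-Z_1)\ge\ell e^{-\ell Z_2(v_0)}(Z_2-Z_1).$$

The right-hand side integrates to zero over $[0,1]$. Thus $b^{-1}\int_0^bW^\kappa\ge c^{-1}\int_h^{ph}W$. ■

**Lemma 4** *For all $p>1$ and $k>0$, we have $C_k<1+1/k$.*

**Proof.** Let $\sigma(t)=\sinh(t)/t$ and $\psi(t)=\sigma((k+1)t)/\sigma(t)^{k+1}$. Then

$$\frac{1-e^{-2(k+1)t}}{(1-e^{-2t})^{k+1}}=\frac{k+1}{(2t)^k}\,\psi(t).$$

With $t=\frac12\log p$, we have $1/p=e^{-2t}$ and $\phi=e^{-2kt/(k+1)}$. Equation (5) becomes

$$C_k^k=\left(1+\frac1k\right)^k\frac{\psi(kt/(k+1))}{\psi(t)} .$$

Since $(\log\sigma)''(t)=t^{-2}-\sinh^{-2}t>0$, the function $\psi$ is strictly increasing. The last ratio is therefore less than one. ■
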